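# On Differentially Private Inductive Logic Programming in First-Order Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the private release of the first-order clausal theory of a relational database, where neighboring databases differ in one individual and all the facts about that individual. Following Zeng, Lantz, Naughton and Page, we require the output to be exactly the theory of a database obtained by deleting a few individuals. Suppose that hypotheses have $k$ variables and that chains of theories have length at most $h$. We prove that $hk/\epsilon$ deletions are sufficient and in the worst case necessary, up to logarithmic factors, whatever the sizes of the language and the database. If the number of variables is unrestricted, the worst case is $2^{h^{1-o(1)}}$ for fixed privacy parameters. For every fixed $k$, we also turn any non-private algorithm for clausal theories into a private one with polynomial running time and polynomially many deletions.

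## 1 Introduction

Inductive logic programming (ILP) is most useful on data that links people to each other: patients to relatives, or customers to their contacts. The rules that hold in such data are valuable, but publishing them is risky, since one person can be the only reason that a rule fails.

Zeng et al. [1] began the study of differentially private ILP. They call a hypothesis useful if it is both valid and complete for one large part of the database. For conjunctions over $n$ atoms, they show that an $\epsilon$-differentially private algorithm must disregard $\Omega(n/\epsilon)$ rows. Their analysis is propositional, and they leave the trade-off between privacy and utility in first-order logic as an open problem. In this paper we determine that trade-off for clausal theories.

The first-order problem has a new difficulty. A counterexample to a propositional rule is one row, so it is clear what to delete. A counterexample to a clause with $k$ variables involves up to $k$ people, and deleting any of them removes it. The choice decides which other clauses become true, which decides the next deletions, and so on. The influence of one person can therefore spread through the database.

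We measure a language by its number of variables $k$ and its *height* $h$, the length of its longest chain of theories. The height is at most the number of hypotheses, and it is finite for many infinite languages. We prove three results.

1. About $hk/\epsilon$ deletions suffice for every language, and some languages need that many. The two bounds agree up to logarithmic factors, and neither depends on the size of the database.
2. Height alone gives a bound of about $2^h/\epsilon$, and the exponent cannot be improved beyond $h^{1-o(1)}$.
3. For every fixed $k$, polynomially many deletions can be achieved in polynomial time, using a non-private ILP algorithm as a black box.

Section 2 reviews ILP and differential privacy, and Section 3 formulates the problem. Section 4 states the trade-off and proves the lower bounds. Section 5 presents the algorithms. Section 6 discusses related work, and Section 7 concludes.

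## 2 Preliminaries

### 2.1 Inductive Logic Programming

We use the non-monotonic semantics of ILP [2, 3]. A *database* $D$ is a finite relational structure whose elements are individuals, with names from a fixed ordered set. We write $D-K$ for the result of deleting the individuals in $K$ and every fact that mentions one of them. Background knowledge may restrict the admissible databases, provided that deletion preserves admissibility.

A *hypothesis with $k$ variables* is a finite set of function-free clauses, each universally quantified over at least one and at most $k$ variables. A *language* $\mathcal L$ is any set of hypotheses. The *theory* $\mathrm{Th}(D)$ is the set of hypotheses of $\mathcal L$ that are true in $D$. Deleting individuals can only enlarge it. For a family $E$ of databases, $\mathrm{Th}(E)$ is the intersection of their theories, and $\mathrm{Th}(\emptyset)=\mathcal L$. Sets of this form are called *closed theories*.

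**Definition 1.** *(Height and rank): The height of $\mathcal L$ is the largest $h$ for which there is a chain $T_0\supsetneq T_1\supsetneq\dots\supsetneq T_h$ of closed theories. The rank $r(T)$ of a closed theory is the largest length of such a chain ending in $T$.*

Thus $0\le r(T)\le h$, and $T\supsetneq T'$ implies $r(T)<r(T')$. For an infinite example, let each link between two people carry $d$ rational attributes, and let each hypothesis assert that all links satisfy some linear equation. Then $k=2$ and $h=d+1$.

A *group* is a nonempty set of at most $k$ individuals, identified with the database that it induces. The theory of $D$ equals the theory of the family of its groups, and few groups are needed to determine it.

**Lemma 1.** *Let $T_0$ be closed, and let $E$ be a family of groups with $T=\mathrm{Th}(E)\subseteq T_0$. Then $T=T_0\cap \mathrm{Th}(E')$ for some $E'\subseteq E$ with $|E'|\le r(T)-r(T_0)$.*

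*Proof.* Start from $T_0$. While the current theory is not $T$, some group of $E$ violates it, and we intersect it with the theory of that group. Each step raises the rank. ∎

### 2.2 Differential Privacy

**Definition 2.** *(Differential privacy [4, 5]): An algorithm $f$ is $(\epsilon,\delta)$-differentially private if, for all neighboring inputs $D,D'$ and every set $\mathcal S$ of outputs,*
$$\Pr(f(D)\in\mathcal S)\le e^\epsilon\Pr(f(D')\in\mathcal S)+\delta .$$

We assume $0<\epsilon\le1$, $\delta\le 1/2$ and $h,k\ge1$. For inputs that are $j$ steps apart, the inequality holds with $e^{j\epsilon}$ and $je^{j\epsilon}\delta$ in place of $e^\epsilon$ and $\delta$. This is called *group privacy*. We also need a variant of the choosing mechanism of [7]. Let
$$\lambda(\epsilon,\delta)=\left\lceil \tfrac2\epsilon\ln\tfrac{5(h+1)}{\delta}\right\rceil .$$

**Lemma 2.** *Suppose that each input gives every theory a nonnegative score, and that each score changes by at most 1 between neighbors. Suppose that on every input at most $h+1$ scores are positive and some score is at least $\lambda(\epsilon,\delta)$. Then choosing among the theories of positive score, with probability proportional to $e^{\epsilon\cdot\mathrm{score}/2}$, is $(\epsilon,\delta)$-differentially private.*

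*Proof.* Let $w,w'$ be the weights on two neighbors, with totals $Z,Z'$. Both totals are at least $5(h+1)/\delta$. A score that is positive on only one of the inputs is at most 1. Hence $w(\mathcal S)\le e^{\epsilon/2}(w'(\mathcal S)+h+1)$, and symmetrically $Z'\le e^{\epsilon/2}(1+\delta/5)Z$. Therefore
$$\frac{w(\mathcal S)}Z\le e^\epsilon\Big(1+\frac\delta5\Big)\frac{w'(\mathcal S)}{Z'}+e^{\epsilon/2}\frac\delta5\le e^\epsilon\frac{w'(\mathcal S)}{Z'}+\delta. \qquad∎$$

## 3 Problem Formulation

We protect an individual together with all of that individual's facts. This choice is suggested in a footnote of [1], and for graphs it is known as node privacy [6].

**Definition 3.** *(Private first-order ILP): An ILP algorithm maps databases to theories. It is $(\epsilon,\delta)$-private if it satisfies Definition 2 when two databases are neighbors exactly if one is obtained from the other by deleting one individual.*

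Our lower bounds include the case $\delta=0$ considered in [1]. Our algorithms use $\delta>0$, which lets them handle infinite languages.

## 4 Trade-off between Privacy and Utility

### 4.1 The Utility Model

**Definition 4.** *($t$-usefulness): A theory $T$ is $t$-useful for $D$ if $T=\mathrm{Th}(D-K)$ for some $K$ with $|K|\le t$. An algorithm is $(t,\eta)$-approximate if, on every database, its output is $t$-useful with probability at least $1-\eta$.*

This is the utility model of [1], with $1-t/|D|$ as the retained fraction. As there, validity and completeness refer to the same sub-database. Minimality can be obtained afterwards, at no cost in privacy, by replacing $T$ with an irredundant equivalent subset.

Write $\Lambda(k)=\log k\cdot\log\log k\cdot\log^*k$. Theorem 1 is our main result.

**Theorem 1.** *There are absolute constants $c,C>0$ for which the following hold.*

*(a) For $\delta>0$, every language with $k$ variables and height $h$ has an $(\epsilon,\delta)$-private, $(t,0)$-approximate algorithm with*
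$$t\le \frac{Ch}{\epsilon}\Big(k\log\frac{2hk}{\epsilon}+\log\frac1\delta\Big).$$

*(b) For all $k\ge C$ and $h\ge C\Lambda(k)$, there is a finite language with $k$ variables and height at most $h$ on which every $(\epsilon,\delta)$-private, $(t,1/2)$-approximate algorithm with $\delta\le\epsilon/100$ has*
$$t\ge \frac{c\,hk}{\epsilon\,\Lambda(k)}.$$

*(c) With no bound on the number of variables, $t=2^h\lambda(\epsilon,\delta)$ suffices in (a). For large $h$, some finite language of height at most $h$ requires $t\ge 2^{ch/(\log h\log^*h)}/\epsilon$ in the setting of (b).*

We prove the lower bounds here and the upper bounds in Section 5. The hard database hides a location in a graph that looks locally like a tree. Deleting individuals blurs that location to a subtree, and the theory names one vertex of the subtree. No private algorithm can name a vertex close to the hidden one. The difficulty is to keep the height small, which requires the named vertex to change very rarely as the subtree grows.

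### 4.2 A Stable Center for Growing Trees

Let $\Gamma$ be a graph on the vertices $1,\dots,N$ with girth greater than $s$, where $s\ge4$. A *small tree* is a nonempty connected set of at most $s$ vertices. By the girth, it induces a tree.

**Lemma 3.** *One can assign to each small tree $U$ a vertex $\mathrm{cen}(U)\in U$ so that, along every chain $U_1\subseteq U_2\subseteq\cdots$ of small trees, $\mathrm{cen}$ changes $O(\log s\cdot\log\log s\cdot\log^*N)$ times.*

*Proof.* **Marking sequences.** We use the following result of Cole and Vishkin [8]. There are an integer $a=O(\log^*N)$, $a\ge1$, and a rule for marking entries in sequences of distinct vertices. The rule decides about an entry by looking only at the window of radius $a$ around it. Among entries with a full window, no two adjacent ones are marked, and one of any three consecutive ones is marked.

Let $\pi(P)$ be the subsequence of marked entries of $P$, where entries without a full window are unmarked. Then $|\pi(P)|\le|P|/2$, and $\pi(P)$ is nonempty when $|P|\ge2a+3$. For nonempty $P$, let $\mathrm{lev}(P)\le\log_2|P|$ be the largest $j$ for which $\pi^j(P)$ is nonempty.

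Suppose that $P$ is a segment of $P'$, that is, a contiguous subsequence. Then $\pi^j(P)$ is a segment of $\pi^j(P')$, so $\mathrm{lev}(P)\le\mathrm{lev}(P')$. Moreover:

(i) At most $2a+2$ entries of $\pi^j(P')$ lie in $P$ but not in $\pi^j(P)$.

(ii) If $j\ge\mathrm{lev}(P)$, at most $4a+4$ entries of $\pi^j(P')$ lie in $P$.

For (i), let $u_j$ be the number in question, so $u_0=0$. At most $u_j+2a$ entries of $\pi^j(P')$ lie in $P$ without having a full window in $\pi^j(P)$. They form at most two runs, so at most $(u_j+2a)/2+1$ of them are marked. This bounds $u_{j+1}$, and (i) follows by induction. Statement (ii) follows because $|\pi^j(P)|\le2a+2$ for $j\ge\mathrm{lev}(P)$.

**Two paths in a tree.** Let the *scale* $\sigma$ of $U$ be the largest integer power of $1.05$ that is at most $|U|$. Let $C_\theta(U)$ consist of the vertices $v\in U$ such that cutting any one edge of $U$ at $v$ leaves at least $\theta$ vertices on the side of $v$. Put
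$$I(U)=C_{0.45\sigma}(U),\qquad O(U)=C_{0.4\sigma}(U).$$

Each of these sets contains a centroid of $U$, and contains every vertex lying between two of its members. It cannot have three leaves, since they would give three disjoint sides of total size at least $1.2\sigma>|U|$. So both sets are nonempty paths.

If $U\subseteq U'$ have the same scale, then
$$I(U)\subseteq I(U')\subseteq O(U)\subseteq O(U').\tag{1}$$
The outer inclusions hold because old sides only grow, and a new edge at $v$ leaves all of $U$ on the side of $v$. For the middle one, note that $|U'\setminus U|<0.05\sigma$. A vertex of $I(U')$ must lie in $U$, since otherwise its edge toward $U$ would cut off too few vertices. Its sides lose fewer than $0.05\sigma$ vertices in passing from $U'$ to $U$.

**The center.** Orient $O(U)$ and read both paths as sequences. Let $j$ be the unique integer in $[\mathrm{lev}(I(U)),\mathrm{lev}(O(U))]$ for which $j+1$ is divisible by the highest power of two. Select the first entry of $\pi^j(O(U))$ that does not precede the start of $I(U)$. If there is none, select the last entry. Do this for both orientations, and let $\mathrm{cen}(U)$ be the smaller of the two selected vertices.

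**Counting changes.** A chain splits into $O(\log s)$ stretches of constant scale. Fix one stretch, and fix an orientation of its last outer path $O^*$. By (1), all other paths in the stretch are segments of $O^*$, and they inherit its orientation. It suffices to show that the selected vertex changes $O(a\log\log s)$ times.

Let $z$ be the level of the last inner path. By (1), the levels of $I(U)$ and $O(U)$ are nondecreasing, and $z$ always lies between them. The preferred integer of the shrinking interval $[\mathrm{lev}(I(U)),z]$ changes only when its power of two falls. That of the growing interval $[z,\mathrm{lev}(O(U))]$ changes only when its power of two rises. These two integers determine $j$, so $j$ changes $O(\log\log s)$ times.

Now consider a period in which $j$ is constant, and number the entries of $\pi^j(O^*)$. The entries of $\pi^j(O(U))$ form a growing interval $[i^-,i^+]$. Let $i$ be one more than the number of entries that precede the start of $I(U)$. The selected entry has index
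$$\min(\max(i,i^-),i^+).$$

The index $i$ is nonincreasing. By (ii), applied to the last inner path of the period, it moves by at most $4a+4$ in total. By (i), applied to $O(U)$ inside $O^*$, we have $i^-\le i+2a+2$ and $i^+\ge i-2a-3$. So the selected index stays in a fixed interval of length $O(a)$. Clamping $i$, $i^-$ and $i^+$ to this interval does not alter the selected index. Each clamped value is monotone, and so changes $O(a)$ times. ∎

### 4.3 A Lower Bound on the Number of Deletions

*Proof of Theorem 1(b).* Let $s=\lfloor k/200\rfloor$. By a theorem of Erdős and Sachs [9], there is a connected 100-regular graph $\Gamma$ with girth greater than $2s+2$ and with $2^{O(s)}$ vertices. Fix a root $o$, and take $\mathrm{cen}$ from Lemma 3.

Let $\rho(U)$ be the largest number of changes of $\mathrm{cen}$ along a chain of small trees ending in $U$. Then $0\le\rho(U)\le\ell$ for some $\ell=O(\Lambda(k))$. For $U\subseteq U'$ we have
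$$\rho(U)\le\rho(U'),\quad\text{with equality only if }\mathrm{cen}(U)=\mathrm{cen}(U').\tag{2}$$

**The language.** Each individual carries one label, represented by a unary predicate. A label consists of an edge of $\Gamma$ and a bit. In an admissible database, individuals with the same edge have the same bit. An edge is *open* if nobody carries it.

A small tree $U$ is *odd* in $D$ if no edge leaving $U$ is open, and the bits on those edges, plus 1 if $o\in U$, have an odd sum. For $0\le i\le\ell$ and each vertex $v$, let the hypothesis $\varphi_{i,v}$ assert two things:

- No two disjoint small trees are both odd.
- Every odd small tree $U$ has either $\rho(U)>i$, or both $\rho(U)=i$ and $\mathrm{cen}(U)=v$.

At most $100s$ edges leave a small tree. So $\varphi_{i,v}$ forbids finitely many patterns of at most $200s\le k$ labels, and it is a finite set of clauses $\leftarrow P_1(X_1),\dots,P_j(X_j)$ with $j\le k$.

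**Its height.** If $D$ has no odd small tree, its theory is $\mathcal L$. If it has two disjoint ones, its theory is empty.

In the remaining case, consider the connected components of the spanning subgraph of open edges. An odd small tree is a disjoint union of components. Parities add, so one of these components is odd. Different components are disjoint, so there is exactly one small odd component $U_D$, and every odd small tree contains it. By (2),
$$\mathrm{Th}(D)=T_{i,v}:=\{\varphi_{i',v'}:i'<i\}\cup\{\varphi_{i,v}\},\qquad i=\rho(U_D),\quad v=\mathrm{cen}(U_D).$$
We say that this theory *names* $v$. Taking intersections adds only the sets $\{\varphi_{i',v'}:i'<i\}$. Hence the height is at most $2\ell+2$.

**The hard databases.** Choose uniformly an assignment $\alpha$ of bits to all edges under which exactly one vertex $b$ is odd. The all-zero assignment is one of these. Let $D_\alpha$ have $\mu=\lfloor1/\epsilon\rfloor$ individuals for each edge, labeled according to $\alpha$.

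Suppose that fewer than $\mu s$ individuals are deleted from $D_\alpha$. Then fewer than $s$ edges are open, so the component of $b$ is a small odd tree. Every odd small tree contains $b$. The resulting theory therefore names a vertex within distance $s$ of $b$.

**A private algorithm rarely names such a vertex.** Let $p$ be the probability that the output on $D_\alpha$ names a vertex within distance $s$ of $b$. Choose a uniformly random neighbor $b'$ of $b$, and obtain $\alpha'$ by flipping the bit of the edge $bb'$. Now $b'$ is the only odd vertex. The map $(\alpha,b')\mapsto(\alpha',b)$ is an involution, so given $\alpha'$, the vertex $b$ is a uniformly random neighbor of $b'$.

Let $\mathcal S_{b,b'}$ be the set of outputs that name a vertex $v$ with
$$\mathrm{dist}(v,b')=\mathrm{dist}(v,b)+1\le s+1.$$
If $\mathrm{dist}(v,b)\le s$, then by the girth at least 99 neighbors of $b$ are farther from $v$ than $b$ is. So the output on $D_\alpha$ lies in $\mathcal S_{b,b'}$ with probability at least $0.99p$. If $\mathrm{dist}(v,b')\le s+1$, then at most one neighbor of $b'$ is closer to $v$ than $b'$ is. So the output on $D_{\alpha'}$ lies in $\mathcal S_{b,b'}$ with probability at most $0.01$.

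The two databases are joined by $\mu$ deletions followed by $\mu$ insertions. Applying group privacy to each pair $(\alpha,b')$ and averaging gives
$$0.99p\le 0.01e^2+2e^2\delta/\epsilon\le 0.03e^2 .$$
Hence $p<1/4$.

**Many copies.** Take $n=\lfloor h/(2\ell+2)\rfloor\ge1$ copies of the language on disjoint sets of labels. Their union has height at most $h$. Take the union of $n$ independent hard databases, one for each copy. The bound $p<1/4$ holds in every copy, as we see by fixing the others.

Suppose $t<n\mu s/2$. Then any set of at most $t$ individuals takes fewer than $\mu s$ from more than half of the copies. A $t$-useful output names a vertex within distance $s$ of $b$ in each of those copies. For a $(t,1/2)$-approximate algorithm, the average of $p$ over the copies is then at least $1/4$, a contradiction. So $t\ge n\mu s/2=\Omega(hk/(\epsilon\Lambda(k)))$. ∎

The lower bound in Theorem 1(c) follows by taking $\log k$ to be a sufficiently small constant multiple of $h/(\log h\log^*h)$.

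### 4.4 Beyond Clauses

Theorem 1(a) depends on the hypotheses being universal. One existential quantifier makes the cost exponential even with two variables.

**Theorem 2.** *There are $h$ sentences of the form $\forall X\exists Y\,\psi$ for which every $(\epsilon,\delta)$-private, $(t,1/2)$-approximate algorithm has $t+1\ge\frac12(e^\epsilon2^{-h}+\delta)^{-1}$.*

*Proof.* Take the sentences $\forall X\exists Y\,(Y<X\vee P_i(X))$ for $1\le i\le h$. Take $t+1$ linearly ordered individuals, and give each an independent, uniformly random subset of the predicates $P_i$. The theory of a nonempty sub-database identifies the subset of its least individual. For any individual $x$, comparison with $D-\{x\}$ shows that the output identifies the subset of $x$ with probability at most $e^\epsilon2^{-h}+\delta$. Now sum over $x$. ∎

## 5 Differentially Private ILP Algorithms

### 5.1 A Nearly Optimal Algorithm

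A database has very many large sub-databases, but they have few different theories.

**Lemma 4.** *Fix a database, a closed theory $T_0$ and an integer $j\ge1$. At most $(t+1)^{jk}$ theories $T\subseteq T_0$ are $t$-useful and have $r(T)\le r(T_0)+j$.*

*Proof.* List these theories as $T_1,\dots,T_n$ in order of nonincreasing rank, with $T_a=\mathrm{Th}(D-K_a)$ and $|K_a|\le t$. By Lemma 1, $T_a$ is the intersection of $T_0$ with the theories of at most $j$ groups of $D-K_a$. Let $W_a$ be the union of these groups. Then $|W_a|\le jk$ and $W_a\cap K_a=\emptyset$.

If $W_a\cap K_b=\emptyset$, then $T_b\subseteq T_a$. For $a<b$, this contradicts the order of the ranks. So $W_a\cap K_b\ne\emptyset$ whenever $a<b$. The skew Bollobás inequality [10] states that a sequence of set pairs with these size and intersection properties has length at most $\binom{t+jk}{jk}$. This is at most $(t+1)^{jk}$. ∎

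Let $c_D(T)$ be the least $|K|$ with $\mathrm{Th}(D-K)=T$, or $\infty$ if there is no such $K$. Adding an individual can lower this cost from $\infty$ to 0, so the usual analysis of the exponential mechanism [11] does not apply. Algorithm 1 compensates by penalizing rank.

**Algorithm 1** RANK-PENALIZED SELECTION

*Input:* database $D$; parameters $\epsilon,\delta$. *Output:* a theory.

1. Let $t$ be the least positive integer with $\epsilon t\ge 2hk\ln(t+1)+(h+1)\ln(8/\delta)$.
2. Let $q=\delta/(8(t+1)^k)$.
3. Return a $t$-useful theory $T$ with probability proportional to $w(T)=e^{-\epsilon c_D(T)}q^{r(T)}$.

*Proof of Theorem 1(a).* The output is always $t$-useful. Solving the inequality in line 1 gives the stated bound on $t$, using $k\ln\ln(8/\delta)\le k\ln k+\ln(8/\delta)$.

For privacy, let $D=D'-\{x\}$. Write $c,w,Z$ and $c',w',Z'$ for the costs, weights and total weights on $D$ and $D'$. Theories that are not $t$-useful have weight zero. Put $\gamma=\delta/4$, and define two exceptional sets:
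$$B=\{T:c(T)=t\},\qquad F=\{T:c'(T)\le t\text{ and }c'(T)<c(T)\}.$$
Since $c'\le c+1$, we have $w'\ge e^{-\epsilon}w$ outside $B$. We also have $w'\le w$ outside $F$.

We first bound $w(B)$. The theory $\mathrm{Th}(D)$ has cost zero, so $Z\ge q^h$. By Lemma 4 with $T_0=\mathcal L$, and by line 1,
$$w(B)\le(t+1)^{hk}e^{-\epsilon t}\le\gamma q^h\le\gamma Z .$$

Next we bound $w'(F)$. Let $T\in F$, and let $K$ attain $c'(T)$. Then $x\notin K$, since otherwise $c(T)<c'(T)$. The theory $T_0=\mathrm{Th}(D-K)$ contains $T$, and $c(T_0)\le c'(T)<c(T)$. So $T_0\ne T$, and
$$w'(T)\le q^jw(T_0),\qquad j=r(T)-r(T_0)\ge1 .$$
Lemma 4, applied to $D'$, bounds the number of $T$ with given $T_0$ and $j$. Hence
$$w'(F)\le Z\sum_{j\ge1}\big(q(t+1)^k\big)^j\le\gamma Z .$$

It follows that $e^{-\epsilon}(1-\gamma)Z\le Z'\le(1+\gamma)Z$. Let $P$ and $P'$ be the probabilities of some set of outputs on $D$ and $D'$. Then
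$$(1-\gamma)P'\le e^\epsilon(P+\gamma),\qquad P\le e^\epsilon(1+\gamma)P'+\gamma .$$
Each inequality gives Definition 2 with additive term $(e^\epsilon+1)\gamma\le\delta$. ∎

### 5.2 An Algorithm for Any Number of Variables

*Proof of the upper bound in Theorem 1(c).* Let $\lambda=\lambda(\epsilon,\delta)$ and $t=2^h\lambda$. Give $T$ as its score the largest integer $u\ge1$ for which some set $K$ satisfies $|K|+u\le t$ and
$$\mathrm{Th}(D-K-K')=T\quad\text{for all }K'\text{ with }|K'|\le|K|+u .$$
The score is zero if there is no such $u$. A theory of positive score is $t$-useful. We check the three conditions of Lemma 2.

When $x$ is inserted, $K\cup\{x\}$ witnesses the score $u-1$. When $x$ is deleted, $K\setminus\{x\}$ does. So scores change by at most 1.

Suppose $T_1$ and $T_2$ have positive scores, witnessed by $K_1$ and $K_2$ with $|K_1|\ge|K_2|$. Then $T_1=\mathrm{Th}(D-K_1-K_2)\supseteq T_2$. So the theories of positive score form a chain, which has at most $h+1$ members.

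Finally, start with $K=\emptyset$. While deleting at most $|K|+\lambda$ further individuals changes the theory, add them to $K$. This happens at most $h$ times, and each time $|K|+\lambda$ at most doubles. The final theory has score at least $\lambda$. ∎

### 5.3 A Differentially Private Proposal Algorithm

The two algorithms above search over sub-databases, and even computing $c_D(T)$ includes the vertex cover problem. We now work toward polynomial time for fixed $k$.

We assume access to a non-private ILP algorithm that, given a list $E$ of groups, returns a name for $\mathrm{Th}(E)$ depending only on that theory. A group $g$ satisfies $\mathrm{Th}(E)$ exactly when adding $g$ to $E$ leaves the name unchanged. We also assume a public bound $m$ on the number of individuals. Privacy will not depend on this bound being correct.

The first ingredient proposes a theory that contains all true hypotheses and has few disjoint counterexamples. For a family $E$ of groups and a set $P$ of individuals, let $E[P]$ be the groups of $E$ inside $P$. We say that $P$ *supports* $g$ if $g$ satisfies $\mathrm{Th}(E[P])$.

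**Algorithm 2** PROPOSE

*Input:* database $S$; parameters $\epsilon_0,\delta_0$. *Output:* a closed theory.

1. Let $J=(h+1)\lambda(\epsilon_0,\delta_0)$ and $Q=2J$. Assign each individual independently and uniformly to one of $Q$ parts.
2. For $j=1,\dots,J$, start with $E$ equal to all groups of $S$. In rounds, discard every group supported by fewer than $j$ parts. Call the final family $E_j$, and put $T_j=\mathrm{Th}(E_j)$.
3. Score each theory by its number of occurrences among $T_1,\dots,T_J$, and choose one by Lemma 2.

Support is monotone in $E$. So $E_j$ is the largest family in which every group has at least $j$ supporting parts.

**Lemma 5.** *Algorithm 2 is $(\epsilon_0,\delta_0)$-private, and its output $T$ contains $\mathrm{Th}(S)$. If $|S|\le m$, then with probability at least $1-\eta_0$ there are no $n$ pairwise disjoint groups violating $T$, where*
$$n=\left\lceil Q^k\big(khQ(Qh+1)\ln(m+1)+\ln(1/\eta_0)\big)\right\rceil .$$

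*Proof.* We have $\mathrm{Th}(S)\subseteq T_1\subseteq\dots\subseteq T_J$. So at most $h+1$ scores are positive, and one of them is at least $J/(h+1)$.

Fix the partition, and use primes for the database with one more individual $x$. Since $E_j\subseteq E'_j$, we have $T'_j\subseteq T_j$. For $j\ge2$, let $E$ consist of the groups of $E'_j$ that avoid $x$. With respect to $E$, every group of $E'_j$ is still supported by at least $j-1\ge1$ parts. Therefore $E\subseteq E_{j-1}$ and $\mathrm{Th}(E)=T'_j$. This gives
$$T'_1\subseteq T_1\subseteq T'_2\subseteq T_2\subseteq\dots\subseteq T'_J\subseteq T_J .$$
Each theory occupies consecutive places in this chain, so its score changes by at most 1. Privacy follows from Lemma 2.

A group that violates the output lies outside $E_J$. In the computation of $E_J$, record the vector of the $Q$ theories $\mathrm{Th}(E[P])$ at the start of each round. This vector changes at most $Qh$ times, and once it repeats nothing more is discarded. The computation is thus described by a table with $Qh+1$ rows and $Q$ columns. By Lemma 1, each entry is the theory of at most $h$ groups. So there are at most $(m+1)^{khQ(Qh+1)}$ possible tables.

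Fix a possible table. Call a group *rejected* if in some row it satisfies fewer than $J$ entries. In the first such row, call a part *forbidden* for the group if the group violates that part's entry. If the table is the true one, the rejected groups are exactly those outside $E_J$. Moreover, no rejected group lies inside a part forbidden for it, since the group still belongs to $E$ in that round.

Suppose the table has $n$ disjoint rejected groups. They fall inside forbidden parts independently, each with probability at least $Q^{-k}$. So this table is the true one with probability at most $e^{-n/Q^k}$. A union bound over the tables finishes the proof. ∎

### 5.4 A Polynomial-Time Algorithm

A proposal need not be useful, since removing its counterexamples can make further hypotheses true. We therefore alternate between proposing and deleting until a proposal repeats.

The danger is the one described in Section 1. If $x$ belongs to a deleted group, then the presence of $x$ has removed up to $k-1$ other people, and the two runs may diverge from there. Algorithm 3 also deletes people at random, so that the same event can occur without $x$.

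Set $\epsilon_0=1/(h+2)$, $\delta_0=\delta/(h+2)$ and $\eta_0=\eta/(4(h+2))$. Take $n$ from Lemma 5, and let
$$\tau=4n(h+2),\qquad M=e(\tau^k+1),\qquad p=\epsilon/M .$$
Groups are ordered by a fixed order on sets of names.

**Algorithm 3** PRIVATE FIRST-ORDER ILP

*Input:* database $D$; parameters $\epsilon,\delta,\eta,m$. *Output:* a theory.

1. Form $S$ by keeping each individual of $D$ independently with probability $p$.
2. For $i=1,\dots,h+2$, let $H_i=\text{PROPOSE}(S,\epsilon_0,\delta_0)$, and then perform $4n$ steps of the following kind:
   - (a) Toss a fair coin. On heads, delete from $S$ the members of the first group that violates $H_i$, if there is one.
   - (b) Delete each individual of $S$ independently with probability $1/\tau$.
3. Return the first $H_i$ with $H_i=H_{i+1}$, or $\mathcal L$ if there is none.

**Theorem 3.** *Algorithm 3 is $(\epsilon,\delta)$-private. Fix $k$, and let $|D|\le m$. With probability at least $1-\eta$ the output is $t$-useful, where $t$ is polynomial in $h$, $1/\epsilon$ and $\log(m/(\delta\eta))$. The running time and the number of calls to the non-private algorithm are polynomial in these quantities and $m$.*

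*Proof.* The bound on the running time is immediate, since there are at most $(m+1)^k$ groups.

**Privacy.** Let $G$ denote lines 2 and 3, and let $R+x$ be a database $R$ with one more individual. We claim that
$$\Pr(G(R+x)\in\mathcal S)\le M\Pr(G(R)\in\mathcal S)+\delta .\tag{3}$$

A *run* consists of the proposals, the fair coins and the random deletions. Whenever PROPOSE is called on a state $S+x$, replace its output distribution by the pointwise minimum of that distribution and $e^{\epsilon_0}$ times the distribution on $S$. By Lemma 5, this removes total probability at most $(h+2)\delta_0=\delta$ from the runs on $R+x$. We map the remaining runs to runs on $R$ with the same proposals. All the proposals together contribute a factor of at most $e$ to the ratio of probabilities.

First consider runs in which $x$ is never deleted by rule (a). Every group deleted by that rule avoids $x$, so it is also the first violating group when $x$ is absent. Erasing $x$ therefore gives a run on $R$. Runs with the same image differ only in when, if ever, rule (b) deletes $x$. Summing over this choice, their total probability is at most $e$ times that of the image.

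Next fix one of the $\tau$ steps, and consider runs in which rule (a) deletes a group $g\ni x$ at that step. Erase $x$, change that step's coin to tails, and let rule (b) of the same step also delete $g\setminus\{x\}$. The result is a run on $R$ whose states agree with the original from then on. The map is injective, because the earlier part of the image determines $g$. The extra random deletions have probability at least $\tau^{-(k-1)}$. So each such run has at most $e\tau^{k-1}$ times the probability of its image.

Adding these $\tau+1$ classes of runs proves (3). Now let $P$ and $P'$ be the probabilities that the whole algorithm outputs a member of $\mathcal S$ on $D$ and on $D+x$. Line 1 keeps $x$ with probability $p$, so
$$(1-p)P\le P'\le(1+pM)P+\delta .$$
Since $1+pM\le e^\epsilon$ and $1-p\ge e^{-\epsilon}$, the algorithm is $(\epsilon,\delta)$-private.

**The output is the theory of some state.** The groups deleted by rule (a) in phase $i$ are pairwise disjoint and violate $H_i$. A phase has fewer than $n$ heads with probability at most $e^{-n/2}\le\eta_0$. So, by Lemma 5, with probability at least $1-\eta/2$ every phase $i$ ends in a state $S_i$ that satisfies $H_i$. Then
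$$H_i\subseteq\mathrm{Th}(S_i)\subseteq H_{i+1}.$$
A chain has at most $h+1$ distinct members, so two consecutive proposals are equal. The output is then $T=\mathrm{Th}(S_i)$ for some $i$.

**The output is useful for $D$.** Draw in advance, for each individual, the choice in line 1 and all $\tau$ choices in rule (b). Let $R^*$ be the set of individuals that survive all of them. Each individual belongs to $R^*$ independently, with probability at least $p/4$. Every state contains all but at most $k\tau$ members of $R^*$.

For a set $W$ of at most $hk$ individuals, let $\mathrm{Th}(W)$ be the theory of the sub-database it induces. Let $\mathcal F_W$ be the family of sets $g\setminus W$, where $g$ ranges over the groups of $D$ that violate $\mathrm{Th}(W)$. These sets are nonempty. Put
$$\nu=\left\lceil 8(4/p)^k\big(k\tau+hk\ln(m+1)+\ln(2/\eta)\big)\right\rceil .$$
For each $W$ such that $\mathcal F_W$ has $\nu$ pairwise disjoint members, fix $\nu$ of them. There are at most $(m+1)^{hk}$ sets $W$. By the Chernoff bound and a union bound, with probability at least $1-\eta/2$, more than $k\tau$ of the fixed members lie inside $R^*$ for every such $W$.

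Suppose that both good events occur. By Lemma 1, there is $W\subseteq S_i$ with $|W|\le hk$ and $\mathrm{Th}(W)=T$. If $\mathcal F_W$ had $\nu$ pairwise disjoint members, one of them would lie inside $S_i$, and $S_i$ would violate $T$. So a maximal disjoint subfamily of $\mathcal F_W$ has fewer than $\nu$ members.

Let $K$ be the union of that subfamily. It avoids $W$ and meets every group that violates $T$. Hence
$$T\subseteq\mathrm{Th}(D-K)\subseteq\mathrm{Th}(W)=T .$$
Thus $T$ is $t$-useful for $t=k\nu$, which is polynomial as claimed. ∎

## 6 Related Work

The utility model and the propositional lower bound are due to Zeng et al. [1]. For single rows, the closest algorithmic result is that of Kaplan et al. [15]. They privately compute a subspace of the span of the input that contains all but $O((d^2/\epsilon)\log(d/\delta))$ of the input vectors, and their method extends to matroids. It relies on a peeling process in which one differing row stays one differing row, a property that fails when larger groups are deleted. Wang and Ye [16] use closures that are robust to deleting rows for private language generation. Moran and Yan [17] give nearly linear bounds for private PAC learning of Littlestone classes, where each individual supplies one example.

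Node privacy was developed in [6, 18]. The shifted inverse mechanism [19] and the black-box algorithms of [20] also measure accuracy against large sub-databases. They concern real-valued functions, and return a number in or near the range of values attained on those sub-databases. Our outputs are only partially ordered and must be attained exactly. The argument of Section 5.2 applies to any monotone function into a partial order of height $h$, and Section 4.3 shows that it is nearly optimal in that generality.

Several of our tools are adapted from earlier work. Algorithm 1 is related to the inverse sensitivity mechanism [12]. The partition in Algorithm 2 follows sample-and-aggregate [13], and line 1 of Algorithm 3 is privacy amplification by sampling [14]. The hard databases use Tseitin's parity constraints [21]. The privacy argument about them parallels the fact that graphs of large girth lack property A [22], and the assignments form a $\mathbb Z/2$-homology cover, as in [23]. The iterated marking in Lemma 3 is locally consistent parsing [24], and the choice of an intermediate level resembles the recursion on scales in [7].

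## 7 Conclusion

We have determined the worst-case trade-off between privacy and utility for first-order clausal theories, up to logarithmic factors. The number of individuals to be disregarded is the height of the language times its number of variables, divided by $\epsilon$. For a fixed language, the disregarded fraction therefore tends to zero as the database grows, however densely people are linked.

Two questions remain. The polynomial-time algorithm deletes many more individuals than the nearly optimal one, and the degree of its bound grows with $k$. We do not know whether this gap is necessary. Also, our lower bound concerns the hardest language with given $h$ and $k$, and it would be useful to determine the cost of each particular language.
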